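# Age of Information in Multi-Hop FCFS Exponential Queues with Cross Traffic and Erasures: A Sharp Upper Bound and a Uniform 4/5 Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates relayed by a satellite constellation share each link with other flows and can be lost on the way. We study their Age of Information (AoI) over $K$ stable First Come First Serve (FCFS) links with infinite buffers, Poisson traffic, independent exponential service and independent erasures. Let $\nu$ be the rate of delivered updates and $\alpha_k$ the spare capacity of link $k$. We prove that the AoI is stochastically smaller than a sum of independent exponentials with rates $\nu,\alpha_1,\dots,\alpha_K$, and that no better upper bound exists in terms of these rates. If $U$ is the mean of this sum, the average AoI lies between $0.804\,U$ and $U$ for every path length, stable load and erasure pattern. If the other multi-hop packets follow a common routing rule, as they do in the error-free model, we also find the best possible stochastic lower bound, and the constant improves to the optimal value $23/27$. Finally, we bound the tail of the Peak AoI (PAoI), erasures included, with the exact decay rate.

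## I. Introduction

A tracking device served by Low Earth Orbit satellites often reaches its ground station through several relays. Each relay also carries traffic from its own coverage area, and each link can drop packets. The operator is interested in the AoI, the time elapsed since the newest delivered update was generated, and in the PAoI, the value of the AoI just before a delivery.

Chiariotti, Vikhrova, Soret and Popovski [1] modeled such a connection as a series of exponential queues, with cross traffic joining and leaving at every node and erasures on every link. The difficulty is that the delay of an update depends on the time since the previous one. They therefore gave bounds on the average AoI, an approximation that neglects this dependence, and a PAoI tail bound for error-free links. They assessed accuracy by simulation, and asked for tighter tail bounds that allow for errors.

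In this paper, we treat their full FCFS model and obtain bounds whose accuracy is guaranteed uniformly over its parameters. Our approach is to follow the packets that travel between two consecutive delivered updates. This group can be generated link by link from either end of the path, and comparing the two descriptions controls the dependence.

Sec. II reviews earlier work and lists our results. Sec. III sets up the model and the two descriptions. Sec. IV proves the bounds, Sec. V evaluates them on examples, and Sec. VI concludes.

## II. Related work and contributions

The average AoI of the $M/M/1$ queue was found in [3], and [4] relates the AoI distribution to those of the PAoI and the delay. A single link shared by several sources is solved in [5], [6]. For two FCFS links without cross traffic, the average AoI is given in [7] and the PAoI distribution in [8]. Lines of preemptive servers are solved in [9].

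For longer FCFS paths with cross traffic and erasures, the closest works are [1] and the subsequent journal paper [2]. In the error-free case, the approximation in [1] equals $U$, and the upper bound equals $U+\sum_k1/\mu_k$, where $\mu_k$ is the service rate of link $k$. Koukoutsidis [10] adds up single-queue expressions along the path. That formula is not exact: on long paths it falls below the mean delay, which Theorem 1 rules out. Miguelez et al. [11] bound the average AoI of tandems through a correction term for packets that reach the last queue already aged.

Our contributions, all for the FCFS model of Sec. III, are the following.

- We prove that $U$ is an upper bound on the average AoI, with or without erasures. The bound extends to the whole distribution (Theorem 1), and it is optimal for every choice of $\nu,\alpha_1,\dots,\alpha_K$.
- We give a lower bound in terms of the effective resistance of a circuit built from the traffic routes (Theorem 2). It shows that the average AoI always exceeds $0.804\,U$. The relative error of $U$ vanishes when the source has a small share of the traffic on every link, uniformly in $K$ and in the loads.
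- Under a common routing condition, we show that the path without competing traffic has the stochastically smallest AoI for given $\nu,\alpha_1,\dots,\alpha_K$. This yields the optimal constant $23/27$ for that class (Theorem 3).
- We bound the PAoI tail in the presence of erasures, and determine it up to a constant factor when $\nu\ne\min_k\alpha_k$ (Theorem 4).

Several tools are borrowed. Lemma 1 rests on Burke's reversibility [12], in the three-variable form used in [13]. Pairing forward and backward martingale differences, as we do in Theorem 2, is in the spirit of [14]. Positive dependence of sojourn times in a Jackson network was studied in [15].

## III. System model

The path has $K$ FCFS links with infinite buffers. Service times are independent and exponential, with rate $\mu_k$ at link $k$. The source feeds link 1 as a Poisson process with rate $\lambda$, and independent Poisson cross traffic with rate $\theta_k$ joins at link $k$. After service at link $k$, a packet is erased with probability $\varepsilon_k<1$. A surviving cross packet then leaves the path with probability $\psi_k$. All these decisions are independent. The total arrival rate at link $k$ is
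$$a_k=\lambda\prod_{i<k}(1-\varepsilon_i)+\sum_{j\le k}\theta_j\prod_{i=j}^{k-1}(1-\psi_i)(1-\varepsilon_i).$$
We assume that $\alpha_k=\mu_k-a_k>0$ for all $k$, and work in steady state.

We can draw each packet's erasure and routing decisions when it is created. The source packets that will be delivered, which we call *updates*, then form a Poisson process with rate
$$\nu=\lambda\prod_{k=1}^K(1-\varepsilon_k).$$
All other packets are *background*. Those served by exactly the links $i,\dots,j$ have *route* $[i,j]$, and form a Poisson stream whose rate we denote by $\eta_{ij}$. These streams are independent of each other and of the updates, and $a_k=\nu+\sum_{i\le k\le j}\eta_{ij}$. From now on, a *network* is any stable system of this form, with arbitrary $\eta_{ij}\ge0$.

Let $V$ be a sum of independent exponentials with rates $\nu,\alpha_1,\dots,\alpha_K$, and set
$$U=\mathbb E[V]=\frac1\nu+\sum_{k=1}^K\frac1{\alpha_k},\qquad x_k=\frac{\nu}{\alpha_k},\qquad x=\sum_{k=1}^Kx_k .$$

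### A. AoI and PAoI

Consider a typical update, numbered 0, and its successor, numbered 1. Their system times at link $k$ are $T_k$ and $T_k'$, with totals $T$ and $T'$. Let $G_0$ be the time between their generations, and $G_k$ the time between their departures from link $k$. Then
$$G_k-G_{k-1}=T'_k-T_k,\qquad \xi=G_0+T'=T+G_K, \tag{1}$$
where $\xi$ is the PAoI.

Between the two deliveries, the AoI grows with unit slope from $T$ to $\xi$. Deliveries have rate $\nu$, so the stationary AoI $\Delta$ satisfies [4]
$$\Pr(\Delta>t)=\nu\,\mathbb E\big[(\xi-t)^+-(T-t)^+\big]. \tag{2}$$
We write $\bar\Delta=\mathbb E[\Delta]$.

We use the following classical result [16], [17]. Along an overtake-free path of FCFS exponential single-server queues in a stable open multiclass Jackson network, the system times of a typical packet are independent exponentials, whose rates are the spare capacities. Here, this says that $T_1,\dots,T_K$ are independent and $T_k\sim\mathrm{Exp}(\alpha_k)$.

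### B. The packets between two updates

A *train* of length $G$ consists of an update at epoch $G$ and finitely many background packets, labeled by their routes, at epochs in $(0,G)$. A train is *Poisson* if $G\sim\mathrm{Exp}(\nu)$ and, given $G$, the routes present at that point of the path contribute independent Poisson processes with rates $\eta_{ij}$.

The *input train* of link $k$ contains the packets that join it after update 0, up to and including update 1. Epochs are measured from the arrival of update 0. The *output train* lists the departures of the same packets, measured from the departure of update 0. Removing the packets whose route ends at link $k$ leaves a train $\tau_k$ of length $G_k$.

Consider the following construction. Start from the train $\tau_0$, a single update at $G_0\sim\mathrm{Exp}(\nu)$. For $k=1,\dots,K$, perform three steps with fresh randomness.

1. Add to $\tau_{k-1}$ Poisson packets on $(0,G_{k-1})$ for each route $[k,j]$. This gives the input train, with $N=N_k$ packets and successive gaps $u_1,\dots,u_N$, the first measured from 0.
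2. Draw $w_0=T_k\sim\mathrm{Exp}(\alpha_k)$ and $S_1,\dots,S_N\sim\mathrm{Exp}(\mu_k)$, and set
$$w_i=(w_{i-1}-u_i)^++S_i,\qquad z_i=(u_i-w_{i-1})^++S_i. \tag{3}$$
The output train has gaps $z_1,\dots,z_N$, and $T_k'=w_N$.
3. Remove the packets whose route ends at link $k$, obtaining $\tau_k$.

The *mirrored network* has the links and routes in reverse order. A train is mirrored by moving each background packet from $t$ to $G-t$.

**Lemma 1.** *(a) The construction gives the steady-state joint law of the trains and system times.*

*(b) All the trains are Poisson. Read in the order $k=K,\dots,1$, the mirrored trains follow the same construction for the mirrored network, with $T'_k$ in place of $T_k$ and with service times $\hat S_i=\min(w_{i-1},u_i)$.*

*Proof.* (a) A packet that joins a queue behind update 0 never overtakes it, so it has no effect on $T_1,\dots,T_K$. Reveal the links in order. The instant at which update 0 reaches link $k$ is determined by the earlier links. Hence the external arrivals at link $k$ after that instant, and the service times there of the packets behind update 0, are fresh. They are independent across links, and independent of $G_0,T_1,\dots,T_K$. Also, $G_0$ is independent of the $T_k$. The law of the $T_k$ was given above, and (3) is the FCFS recursion.

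(b) Suppose that $\tau_{k-1}$ is Poisson, so that the input train of link $k$ is too. Equivalently, its labels are i.i.d. up to the first update and, given the labels, its gaps are i.i.d. $\mathrm{Exp}(a_k)$. Condition on the labels.

If $w\sim\mathrm{Exp}(\alpha_k)$ and $u\sim\mathrm{Exp}(a_k)$ are independent, then $\min(w,u)\sim\mathrm{Exp}(\mu_k)$ is independent of $w-u$. The map
$$(w_{i-1},u_i,S_i)\mapsto(w_i,z_i,\hat S_i)$$
keeps the difference of the first two coordinates, and exchanges their minimum with the third. It is therefore an involution that preserves $\mathrm{Exp}(\alpha_k)\otimes\mathrm{Exp}(a_k)\otimes\mathrm{Exp}(\mu_k)$.

Applying it for $i=1,\dots,N$ shows that $T_k'$, the $z_i$ and the $\hat S_i$ are independent, with rates $\alpha_k$, $a_k$ and $\mu_k$. Applying it in reverse order recovers the input. Thus the output train is Poisson. So is $\tau_k$, and given $\tau_k$ the removed packets are Poisson on $(0,G_k)$. Given $\tau_k$, the variables of link $k$ therefore have the law of one mirrored stage.

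Finally, the stages up to $k$ and those after $k$ are conditionally independent given $\tau_k$, so the whole construction can be read backward. ∎

## IV. Age of Information bounds

Let $r$ be the correlation coefficient of $G_0$ and $G_K$, both of which are $\mathrm{Exp}(\nu)$. We will use Chebyshev's association inequality: two nondecreasing functions of one real random variable have nonnegative covariance.

### A. Upper bound for every network

**Theorem 1.** *In every network, $0\le r\le1$ and*
$$\bar\Delta=\sum_{k=1}^K\frac1{\alpha_k}+\frac r\nu\le U. \tag{4}$$
*Moreover, $\mathbb E[f(\xi)]\le\mathbb E[f(V)]$ for every convex $f$, and*
$$\Pr(\Delta>t)\le\Pr(V>t)\qquad\text{for all }t\ge0. \tag{5}$$

*Proof.* By Lemma 1, both $V_0=G_0+T$ and $V_1=G_K+T'$ are distributed as $V$. By (1),
$$\xi=\tfrac12(V_0+V_1), \tag{6}$$
which gives the inequality for convex $f$. Applying it in (2),
$$\Pr(\Delta>t)\le\nu\,\mathbb E\big[(G_0+T-t)^+-(T-t)^+\big]=\mathbb E\big[e^{-\nu(t-T)^+}\big]=\Pr(V>t).$$

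Integrating (2), and using that $T$ and $T'$ have the same law, gives $\bar\Delta=1/\nu+\nu\,\mathbb E[G_0T']$. Substituting $T'=T+G_K-G_0$, with $T$ independent of $G_0$, gives (4).

To see that $r\ge0$, run the construction from two values of $G_0$. Use the same Poisson processes, the same $T_k$ and the same sequences $S_1,S_2,\dots$. The longer train begins with the background packets of the shorter one, at the same epochs, and its other packets come no earlier than the update of the shorter one. Each of the three steps preserves this property. Hence $G_K$ is nondecreasing in $G_0$, and Chebyshev's inequality gives $r\ge0$. ∎

### B. Lower bound for every network

Build an electrical circuit on the vertices $0,\dots,K$ as follows.

- For each link $k$, join $k-1$ and $k$ by two parallel resistors, with resistances $\nu^2/\alpha_k^2$ and $\nu a_k/\mu_k^2$.
- For each route with $\eta_{ij}>0$, join $i-1$ and $j$ by a resistor with resistance $\nu/\eta_{ij}$.

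Let $R$ be the effective resistance between $0$ and $K$. We use two standard facts [18]. Removing resistors cannot decrease $R$. Also, for any real numbers $v_0,\dots,v_K$, Dirichlet's principle states that
$$\sum_{e=(l,m)}\frac{(v_m-v_l)^2}{R_e}\ge\frac{(v_K-v_0)^2}{R}, \tag{7}$$
where the sum runs over the resistors and $R_e$ is the resistance of $e$.

**Theorem 2.** *In every network,*
$$\bar\Delta\ \ge\ \sum_{k=1}^K\frac1{\alpha_k}+\frac1\nu\cdot\frac{1-R}{1+R}. \tag{8}$$
*Consequently, with $n=\min_ka_k/\nu\ge1$ and $\kappa=1/(2+2\sqrt{1+n})$,*
$$0\le1-\frac{\bar\Delta}{U}\le\frac{2\kappa}{(1+\sqrt\kappa)^2}<\min\Big\{0.196,\ \frac1{\sqrt n}\Big\}. \tag{9}$$

*Proof.* Choose the time unit so that $\nu=1$. Let $N_{ij}$ be the number of packets with route $[i,j]$ that travel between the two updates. To each resistor $e$ we attach a variable $X_e$ and its mirror image $X_e'$.

| Endpoints | $X_e$ | $X_e'$ | $\mathrm{Var}(X_e)$ |
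|---|---|---|---|
| $k-1,\ k$ | $1/\alpha_k-T_k$ | $1/\alpha_k-T_k'$ | $1/\alpha_k^2$ |
| $k-1,\ k$ | $\sum_{i\le N_k}(S_i-1/\mu_k)$ | $\sum_{i\le N_k}(\hat S_i-1/\mu_k)$ | $a_k/\mu_k^2$ |
| $i-1,\ j$ | $N_{ij}/\eta_{ij}-G_{i-1}$ | $N_{ij}/\eta_{ij}-G_j$ | $1/\eta_{ij}$ |

The variances follow from $\mathbb E[N_k]=a_k$ and $\mathbb E[G_{i-1}]=1$. In each case $\mathrm{Var}(X_e)=R_e$.

Each $X_e$ has mean zero given everything drawn before it in the construction. Hence $G_0-1$ and the $X_e$ are mutually orthogonal. By Lemma 1(b), the same argument shows that each $X_e'$ is uncorrelated with $G_K$.

For a resistor $e=(l,m)$ with $l<m$, we have
$$X_e-X'_e=G_m-G_l .$$
This is (1) for the first row and is immediate for the third. For the second, sum $S_i-\hat S_i=w_i-w_{i-1}$ over $i$ and use (1).

Set $v_k=\mathrm{Cov}(G_k,G_K)$, so that $v_0=r$ and $v_K=1$. We have shown that $\mathrm{Cov}(X_e,G_K)=v_m-v_l$. Bessel's inequality and (7) now give
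$$1=\mathrm{Var}(G_K)\ge r^2+\sum_{e=(l,m)}\frac{(v_m-v_l)^2}{R_e}\ge r^2+\frac{(1-r)^2}{R}.$$
Thus $r\ge(1-R)/(1+R)$, and (8) follows from (4).

For (9), remove the route resistors. The two resistors of link $k$ have total conductance
$$\alpha_k^2+\frac{(a_k+\alpha_k)^2}{a_k}=2\alpha_k+a_k+\alpha_k^2\Big(1+\frac1{a_k}\Big)\ge\alpha_k\big(2+2\sqrt{1+a_k}\big)\ge\frac{\alpha_k}{\kappa}.$$
Hence $R\le\kappa x$, and
$$1-\frac{\bar\Delta}U=\frac{1-r}{1+x}\le\frac{2\kappa x}{(1+\kappa x)(1+x)}\le\frac{2\kappa}{(1+\sqrt\kappa)^2}.$$
The last expression is less than $2\kappa<1/\sqrt n$. It is largest at $n=1$, where it equals $0.1956\ldots$ ∎

**Optimality of Theorem 1.** Fix $\nu,\alpha_1,\dots,\alpha_K$. Give each link an extra single-link background stream with rate $\theta$, and increase each $\mu_k$ by $\theta$. This leaves $V$ unchanged, while (9) gives $\bar\Delta\to U$ and $r\to1$ as $\theta\to\infty$. Together with (5), this implies that $\Delta\to V$ in distribution. Also, $\mathbb E[(\xi-V_0)^2]=2(1-r)/\nu^2\to0$. No upper bound that depends only on these rates can therefore improve on Theorem 1.

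### C. Optimal lower bound under common routing

A network has *common routing* if its background splits into independent Poisson streams of two kinds. *Local* packets use a single link. *Relayed* packets may enter anywhere, and continue from link $k$ to link $k+1$ with a probability that depends only on $k$, independently of their past. The model of [1] has common routing in each of the following cases.

- There are no erasures, and $\theta_k,\psi_k$ are arbitrary. The cross packets are relayed.
- The erasures are arbitrary and each cross packet uses one link, as in the dumbbell topology of [1]. The lost source packets are relayed, since they all enter at link 1 and have i.i.d. exit links.
- All $\psi_k=0$, and only the first and last links have erasures. Packets erased on link 1 are local, and the others are relayed.

Call link $k$ *clean* if it carries only updates and has service rate $c_k=\alpha_k+\nu$. A superscript $\circ$ refers to the path of $K$ clean links with the same $\nu,\alpha_1,\dots,\alpha_K$ as the given network. Define
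$$\phi_s(t)=\frac{t}{t+s^2/(1+s)},\qquad \omega(dt)=\frac{\sqrt{t(4-t)}}{2\pi}\,dt\quad\text{on }[0,4].$$
The measure $\omega$ is the semicircle probability law.

**Theorem 3.** *In every network with common routing, $\mathbb E[f(\xi^\circ)]\le\mathbb E[f(\xi)]$ for every convex $f$, and*
$$\Pr(\Delta^\circ>t)\le\Pr(\Delta>t)\le\Pr(V>t)\qquad\text{for all }t\ge0 .$$
*In particular,*
$$\bar\Delta\ \ge\ \bar\Delta^\circ=\sum_{k=1}^K\frac1{\alpha_k}+\frac1\nu\int\prod_{k=1}^K\phi_{x_k}\,d\omega\ \ge\ \frac{23}{27}\,U. \tag{10}$$
*Equality holds throughout (10) for one clean link with load $2/3$.*

We need a monotonicity lemma and a computation for clean paths. For two trains, write $\sigma\preceq\tilde\sigma$ if, for every $s$, the train $\tilde\sigma$ has at least as many packets in $[s,\infty)$ as $\sigma$, counting the update. Adding a background packet or delaying the update makes a train larger in this order.

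**Lemma 2.** *Assume common routing. Feed links $k+1,\dots,K$ with two fixed trains $\sigma\preceq\tilde\sigma$, whose background packets are relayed and have not yet had their exit links drawn. The two constructions can be coupled, with the same $T_{k+1},\dots,T_K$, so that $G_K\le\tilde G_K$.*

*Proof.* We show that each link $l$ preserves the order between the trains formed by the update and the relayed packets. Use the same external arrivals in both systems. Adding the new relayed packets preserves the order, because the larger train is at least as long.

Now number the packets *from the tail*, so that their epochs are $t_0>t_1>\cdots$, with $t_0$ the update. The order means that $\tilde t_j$ exists and $\tilde t_j\ge t_j$ whenever $t_j$ exists. Give packet $j$ the same service time $S_j$ and the same routing decision in both systems. Give the local packets the same service times too, and let $L[s,t]$ be the local work arriving in $[s,t]$. The output epoch of packet $j$ is
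$$\max_{0\le s\le t_j}\Big\{\max(s,T_l)+L[s,t_j]+\sum_{i\ge j}S_i\mathbf 1\{t_i\ge s\}\Big\}-T_l .$$
This cannot decrease when the $t_i$ increase or further indices are added. The outputs are thus ordered, and they remain so when the same indices are removed from both. ∎

**Lemma 3.** *For a clean path, $r^\circ=\int\prod_k\phi_{x_k}\,d\omega$, and $r^\circ\ge\ell(x)$, where $\ell(x)=(23-4x)/27$.*

*Proof.* Take $\nu=1$. For $q>0$, define $h_k(q)=-\mathrm{Cov}(G_0,e^{-qG_k})/q$, and write $\zeta=q(1+q)$ and $\beta_k=\alpha_k(1+\alpha_k)$. The Stieltjes transform of the semicircle law gives
$$\int\frac{\omega(dt)}{1+\zeta t}=\frac{1+2\zeta-\sqrt{1+4\zeta}}{2\zeta^2}=\frac1{(1+q)^2}=h_0(q). \tag{11}$$

On a clean link, $G_k=(G_{k-1}-T_k)^++S$ with $S\sim\mathrm{Exp}(c_k)$. Therefore
$$\mathbb E\big[e^{-qG_k}\mid G_0,\dots,G_{k-1}\big]=\frac{c_k}{c_k+q}\cdot\frac{\alpha_ke^{-qG_{k-1}}-qe^{-\alpha_kG_{k-1}}}{\alpha_k-q}.$$
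Since $(c_k+q)(\alpha_k-q)=\beta_k-\zeta$, it follows that
$$h_k(q)=\beta_k\,\frac{h_{k-1}(q)-h_{k-1}(\alpha_k)}{\beta_k-\zeta},$$
extended by continuity at $q=\alpha_k$. This linear operation multiplies $1/(1+\zeta t)$ by $\beta_kt/(1+\beta_kt)=\phi_{x_k}(t)$. Iterating from (11) and letting $q\to0$ proves the formula.

We write $r^\circ$ as a function of the $x_k$. By (11) and partial fractions,
$$\int\frac{\omega(dt)}{(1+\beta_1t)(1+\beta_2t)}=\frac1{(1+\alpha_1)(1+\alpha_2)(1+\alpha_1+\alpha_2)}.$$
With $s=x_1+x_2$ and $p=x_1x_2$, we obtain the one-link and two-link values (compare [3], [7]):
$$r^\circ(s)=\frac{1+2s}{(1+s)^2},\qquad r^\circ(x_1,x_2)=\frac{1+2s+4p+p^2/(s+p)}{(1+s+p)^2}. \tag{12}$$

We prove $r^\circ\ge\ell(x)$ by induction on $K$. For $K=1$,
$$r^\circ(x)-\ell(x)=\frac{(x-2)^2(4x+1)}{27(1+x)^2}\ge0. \tag{13}$$
For $K\ge2$ we may assume $x<23/4$, since otherwise $\ell(x)\le0$.

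*Case $p\le2$.* From (12),
$$(1+s+p)^2\big[r^\circ(x_1,x_2)-r^\circ(s)\big]=\frac p{1+s}\Big[2-p+\frac{p\,(1+s(2-p))}{(1+s)(s+p)}\Big]>0 .$$
So $\delta=\phi_{x_1}\phi_{x_2}-\phi_s$ has a positive integral. After clearing denominators, $\delta(t)$ has the sign of an affine function of $t$ that is negative at $0$. Hence $\delta$ changes sign exactly once, from negative to positive, at some $t^*\in(0,4)$.

The function $\Phi=\prod_{k\ge3}\phi_{x_k}$ is nonnegative and nondecreasing, so $\int\Phi\delta\,d\omega\ge\Phi(t^*)\int\delta\,d\omega\ge0$. Thus $r^\circ\ge r^\circ(s,x_3,\dots,x_K)\ge\ell(x)$, by induction.

*Case $p>2$.* Here $2\sqrt2<s<23/4$, so $p^2/(s+p)>1/2$. The function $(3/2+2s+4p)/(1+s+p)^2$ decreases in $p$ for $p>1/4$, and $p\le s^2/4$. With $z=1+s/2>2.4$, this gives
$$r^\circ(x_1,x_2)\ge4z^{-2}-4z^{-3}+\tfrac32z^{-4}.$$
The right side is convex, as its second derivative is $6z^{-6}(4z^2-8z+5)>0$. Its tangent at $5/2$ is $0.4224-0.26624(z-5/2)$. This tangent exceeds $\ell(s)=(31-8z)/27$ at $z=2.4$ and has the larger slope. Hence $r^\circ(x_1,x_2)\ge\ell(s)$.

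Finally, $r^\circ(x_k)=1-x_k^2/(1+x_k)^2\ge1-x_k/4$, and $0<\ell(s)<16/27$. Chebyshev's inequality under $\omega$ yields
$$r^\circ\ge r^\circ(x_1,x_2)\prod_{k\ge3}r^\circ(x_k)\ge\ell(s)\Big(1-\frac{x-s}4\Big)\ge\ell(x).\qquad∎$$

*Proof of Theorem 3.* Call $P,Q$ *positively dependent* if $\Pr(P>s,Q>s')\ge\Pr(P>s)\Pr(Q>s')$ for all $s,s'$. We have
$$\mathbb E[(P+Q-t)^+]=\int_{\mathbb R}\Pr(P>s,\ Q>t-s)\,ds. \tag{14}$$
Replacing a positively dependent pair by an independent pair with the same marginals therefore cannot increase this expectation.

Suppose that links $1,\dots,k-1$ are clean. We make link $k$ clean in two steps. Each step preserves $\nu$, the $\alpha_j$ and common routing, and we show that neither increases $\mathbb E[(\xi-t)^+]$.

*Step 1: cut the background after link $k$.* This step is not needed if $k=K$. Let all background packets leave after link $k$. Replace the relayed flow from link $k$ to link $k+1$ by an independent Poisson flow with the same rate. By (1),
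$$\xi=P+G_k+Q,$$
where
$$P=\sum_{j\le k}T_j=\sum_{j\le k}T'_j+G_0-G_k,\qquad Q=\sum_{j>k}T'_j=\sum_{j>k}T_j+G_K-G_k .$$

Consider the network before the change. Condition on $G_k$, and let $\Pi$ be the set of background epochs in $\tau_k$. It is a Poisson process on $(0,G_k)$, and $P,Q$ are independent given $\Pi$.

By Lemma 2, adding a point to $\Pi$ makes $Q$ stochastically larger. The same holds for $P$, by Lemma 1(b) and Lemma 2 applied to the mirrored links $k,\dots,1$. These links have common routing, because all their background leaves after the first of them.

The Harris–FKG inequality states that bounded increasing functions of a Poisson process have nonnegative covariance [19, Thm. 20.4]. Applied to $\Pr(P>s\mid G_k,\Pi)$ and $\Pr(Q>s'\mid G_k,\Pi)$, it shows that $P,Q$ are positively dependent given $G_k$. After the change, they are independent given $G_k$ and have the same conditional marginals. Now apply (14) conditionally.

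*Step 2: make link $k$ clean.* The trains $\tau_{k-1}$ and $\tau_k$ now contain only the update. Put $y=G_{k-1}-T_k=G_k-T_k'$. Then $\xi=P-y+Q$, where this time
$$P=\sum_{j<k}T_j+G_{k-1}=\sum_{j<k}T_j'+G_0,\qquad Q=G_k+\sum_{j>k}T'_j=\sum_{j>k}T_j+G_K .$$
Given the variables of link $k$, the two are independent, and their laws depend only on $G_{k-1}$ and $G_k$, respectively. By Lemma 2, applied in each direction, these laws are stochastically nondecreasing in their arguments.

Let $S$ be the service time of update 1 at link $k$. Let $W(s)$ be the background work arriving there in the last $s$ time units before update 1. We can generate $W$ as a compound Poisson process, with $(W,S)$ independent of $(G_{k-1},y)$. Solving (3) gives
$$G_k=S+\max\Big\{W(G_{k-1}),\ y+\max_{0\le s\le G_{k-1}}\big(W(s)-s\big)\Big\}.$$
For fixed $y$, this is nondecreasing in $G_{k-1}$. By Chebyshev's inequality, $P,Q$ are positively dependent given $y$.

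On a clean link, $G_k=y^++S$ with $S\sim\mathrm{Exp}(c_k)$, so $P,Q$ are independent given $y$. In both networks, each of $(G_{k-1},T_k)$ and $(G_k,T'_k)$ has law $\mathrm{Exp}(\nu)\otimes\mathrm{Exp}(\alpha_k)$. The laws of $(y,P)$ and $(y,Q)$ are therefore unchanged, and (14) applies again.

Performing both steps for $k=1,\dots,K$ gives $\mathbb E[(\xi-t)^+]\ge\mathbb E[(\xi^\circ-t)^+]$ for all $t$. Both means equal $U$, so the inequality extends to all convex functions. The law of $T$ is unchanged, so (2) orders the AoI distributions.

By (4) and Lemma 3,
$$\frac{\bar\Delta^\circ}{U}=\frac{x+r^\circ}{1+x}\ge\frac{x+\ell(x)}{1+x}=\frac{23}{27}.$$
By (13), equality holds for $K=1$ and $x=2$, which corresponds to load $2/3$. ∎

### D. PAoI tail with erasures

We return to general networks. Let $\alpha_*=\min_k\alpha_k$ and $\gamma=\min(\nu,\alpha_*)$.

**Theorem 4.** *In every network and for all $t\ge0$,*
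$$\max\{e^{-\nu t},\Pr(T>t)\}\le\Pr(\xi>t)\le2\Pr(V>t). \tag{15}$$
*The exponential decay rate of the PAoI tail is thus exactly $\gamma$. If $\nu\neq\alpha_*$, then*
$$\lim_{t\to\infty}\frac{\Pr(\xi>t)}{\Pr(V>t)}=C\in(0,1].$$
*If $\nu<\alpha_*$, then $C=\prod_k(1-\nu^2/\alpha_k^2)$, whatever the background routes.*

*Proof.* The lower bound in (15) follows from (1). The upper bound follows from (6), since $\xi>t$ requires $V_0>t$ or $V_1>t$. Both bounds decay with rate $\gamma$.

Assume $\nu\ne\alpha_*$. Put $y=G_0-T=G_K-T'$, $Z_0=\min(G_0,T)$ and $Z_1=\min(G_K,T')$. Then
$$\xi=|y|+Z_0+Z_1,\qquad V_0=|y|+2Z_0,$$
and $(y,Z_0)$ and $(y,Z_1)$ have the same law.

Let $H$ be a sum of independent exponentials with rates $c_k=\alpha_k+\nu$. The joint density of $(y,T_1,\dots,T_K)$ is proportional to
$$e^{-\nu y}\prod_ke^{-c_kT_k}\,\mathbf 1\Big\{\sum_kT_k>-y\Big\}. \tag{16}$$
So $y$ has density proportional to $e^{-\nu y}\Pr(H>-y)$. The density $g(u)$ of $|y|$ is therefore asymptotic to a constant times $u^je^{-\gamma u}$, for some integer $j\ge0$. Large values of $|y|$ come from $y>0$ if $\nu<\alpha_*$, and from $y<0$ otherwise, with conditional probability tending to one.

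Given $y$, the variable $Z_0$ is distributed as $H$ if $y>0$, and as the residual life of $H$ at age $|y|$ otherwise. A residual life is a sum of some of the exponential phases, so it is stochastically smaller than $H$. Since $2\gamma<\nu+\alpha_*$, we can choose $b>\gamma$ with $\mathbb E[e^{2bH}]<\infty$. By the Cauchy–Schwarz inequality, both $Z=2Z_0$ and $Z=Z_0+Z_1$ satisfy
$$\mathbb E[e^{bZ}\mid y]\le\mathbb E[e^{2bH}]. \tag{17}$$

We next show that the conditional law of $(Z_0,Z_1)$ converges on the dominant side.

*Case $\nu<\alpha_*$, $y\to+\infty$.* Here $(Z_0,Z_1)=(T,T')$, and update 1 is generated $y$ time units after update 0 is delivered. Given $y>0$, the history up to that delivery is independent of $y$, by memorylessness. Until update 1 is generated, the network holds only background packets and evolves as an ergodic Markov chain. The state found by update 1 thus becomes independent of $T$. In the limit, $Z_0$ and $Z_1$ are independent copies of $H$.

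*Case $\alpha_*<\nu$, $y\to-\infty$.* Here $(Z_0,Z_1)=(G_0,G_K)$. Let $B=\{k:\alpha_k=\alpha_*\}$. By (16), the conditional density of $G_0$ and $(T_k)_{k\notin B}$ is proportional to
$$e^{-(\nu+\alpha_*)G_0}\prod_{k\notin B}e^{-(\alpha_k-\alpha_*)T_k}\;M^{|B|-1}\mathbf 1\{M>0\},\qquad M=|y|+G_0-\sum_{k\notin B}T_k .$$
After division by $|y|^{|B|-1}$, dominated convergence shows that this law converges in total variation. The times $(T_k)_{k\in B}$ are uniform on the simplex with sum $M$, so each tends to infinity in probability.

Once $T_k\ge G_{k-1}$, the output gaps in (3) are just the service times, whatever the value of $T_k$. With probability tending to one, the trains therefore agree with those obtained by setting $z_i=S_i$ on all links of $B$. Hence the law of $(G_0,G_K)$ converges.

In either case, write $\mathbb E_\infty$ for expectation under the limit law. For both choices of $Z$,
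$$\frac{\Pr(|y|+Z>t)}{g(t)}=\int_{-\infty}^t\frac{g(t-z)}{g(t)}\Pr\big(Z>z\ \big|\ |y|=t-z\big)\,dz\ \longrightarrow\ \frac{\mathbb E_\infty[e^{\gamma Z}]}\gamma .$$
Indeed, $g(t-z)/g(t)$ tends to $e^{\gamma z}$ and is bounded by a constant times $(1+|z|)^je^{\gamma z}$, so (17) justifies dominated convergence. We conclude that
$$C=\frac{\mathbb E_\infty[e^{\gamma(Z_0+Z_1)}]}{\mathbb E_\infty[e^{2\gamma Z_0}]},$$
which lies in $(0,1]$ by the Cauchy–Schwarz inequality. In the first case, it equals
$$\prod_k\Big(\frac{c_k}{\alpha_k}\Big)^2\frac{c_k-2\nu}{c_k}=\prod_k\Big(1-\frac{\nu^2}{\alpha_k^2}\Big).\qquad∎$$

The error-free tail bound in [1] adds an independent service time for every link to $V$. When $\nu\ne\alpha_*$, Theorem 4 shows that it asymptotically exceeds the true tail by a factor of at least $\prod_k\mu_k/(\mu_k-\gamma)$. For identical links at a fixed load, this factor grows exponentially with $K$.

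## V. Numerical evaluation

The table evaluates the bounds on the two topologies of [1]. The entries come from the formulas and are rounded outward; they are not simulation results.

The line network has $K=2$, $(\mu_1,\mu_2)=(1,0.8)$, $\theta_1=0$ and $\lambda=\theta_2=0.32$. The dumbbell has $K=4$, unit service rates and $\lambda=0.08$, with cross traffic of rate $0.72$ on link 2 only.

| Scenario | Lower bound (8) | Upper bound $U$ | Error-free upper bound of [1] |
|---|---|---|---|
| Line, no erasures | 9.40 | 10.85 | 13.10 |
| Line, $\varepsilon_1=\varepsilon_2=0.1$ | 9.15 | 10.54 | – |
| Dumbbell, no erasures | 19.73 | 20.77 | 24.77 |

The gap between our two bounds is at most $2R/\nu\le2\sum_ka_k/\mu_k^2<2\sum_k1/\mu_k$. It therefore stays bounded as a link approaches saturation, although the average AoI diverges. Together with (9), this helps explain why the independence approximation in [1] was observed to lie slightly above the simulated curves.

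## VI. Conclusions and future work

For FCFS paths of exponential links with Poisson cross traffic and independent erasures, the delivered update rate and the spare capacities place the average AoI in the interval $[0.804\,U,\,U]$. The same rates give the optimal stochastic upper bound on the AoI and the exact decay rate of the PAoI tail. Under common routing, they also give the optimal lower bound, and the sharp interval is $[\tfrac{23}{27}U,\,U]$.

We have not proved Theorem 3 without common routing. In particular, it does not cover the line network with erasures on interior links, although Theorems 1, 2 and 4 do. The best constant over all networks thus lies between $0.804$ and $23/27\approx0.852$, and finding it is open. Our arguments also depend on FCFS order and exponential service. Comparable guarantees for the age-aware scheduling policies of [1], or for general service times, are left for future work.
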